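# The Best Inner Product for Compensated Convex Smoothing of Discretised Maxima with Lipschitz Data

Claude

*Autonomous unpublished manuscript*

Yin and Zhang smooth the maximum of $m$ numbers by the upper compensated convex transform. They propose it for discretised semi-infinite minimax problems because its error stays bounded as $m$ grows. We define the cost of a smoothing as twice the product of its error and its curvature along perturbations that are Lipschitz in the index, and we minimise the cost of the transform over all inner products.

For every finite index set $K\subset\mathbb R^d$ of aspect ratio $\Delta$, the least cost agrees, up to a factor $O(d+\log\log 4\Delta)$, with the least resistance diameter of a normalised electrical network on $K$ and with the worst-case constant of random matching on $K$. On uniform grids of $m$ points the Euclidean transform has cost of order $m$. The least cost is bounded on the unit interval, is $(1+o(1))(\log m)/(4\pi)$ on the unit square, and has order $m^{1-2/d}$ for fixed $d\ge3$. Among index sets with covering numbers comparable to those of the square grid, every rate $(\log m)^\theta$ with $1\le\theta\le2$ occurs. The product of an interval and a Cantor set gives $\theta=3/2$.

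*Keywords:* Maximum function, compensated convex transforms, semi-infinite minimax problem, effective resistance, optimal matching.

*2020 Mathematics Subject Classification:* 90C34, 90C47, 52A41, 46E22, 49Q22.

## 1. Introduction

In this paper we ask how well compensated convex transforms can smooth the function
$$x\mapsto f_K(g(x,\cdot)),\qquad f_K(u)=\max_{t\in K}u(t),\quad u\in\mathbb R^K. \tag{1}$$
Here $K\subset\mathbb R^d$ is a set of $m\ge2$ points, typically a discretisation of the index set of a semi-infinite minimax problem [13].

For a positive definite quadratic form $Q$ on $\mathbb R^K$ and $\lambda>0$, Zhang's upper transform [20] of $f_K$ is
$$C^Q_\lambda=\lambda Q-\mathrm{co}[\lambda Q-f_K], \tag{2}$$
where co denotes the convex envelope. Yin and Zhang [19] analyse the case $Q(u)=\sum_t u(t)^2$. They show that the transform is convex and $C^{1,1}$, that it equals $f_K$ away from near-ties, and that its error is $(m-1)/(4m\lambda)$. The 'log-sum-exp' approximation has error $(\log m)/\lambda$, so they recommend the transform for fine discretisations.

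An error can always be reduced by increasing $\lambda$, so it must be weighed against the smoothness of the composite function. Let
$$[h]=\max_{s\ne t}\frac{|h(s)-h(t)|}{|s-t|}.$$
For $\Phi\ge f_K$, define the *error* $\varepsilon(\Phi)=\sup(\Phi-f_K)$. Define the *curvature* $\kappa(\Phi)$ as the least $\kappa$ such that
$$\Phi(u+h)+\Phi(u-h)-2\Phi(u)\le\kappa[h]^2,\qquad u,h\in\mathbb R^K. \tag{3}$$
For convex $\Phi$, this is exactly the worst Lipschitz constant of the gradient of $x\mapsto\Phi(g(x,\cdot))$ over the data $g(x,t)=a(t)\cdot x+b(t)$ with $|a(s)-a(t)|\le|s-t|$. We put
$$\mathrm{cost}(\Phi)=2\varepsilon(\Phi)\kappa(\Phi),\qquad \Theta(K)=\inf_{Q,\lambda}\mathrm{cost}(C^Q_\lambda). \tag{4}$$
The cost is unchanged by rescaling. For the data above, the usual bound on the number of accelerated gradient steps needed for accuracy $\eta$ is proportional to $\sqrt{\mathrm{cost}}/\eta$ (see [5, 11]).

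On uniform grids the Euclidean transform has cost of order $m$. The number $\Theta(K)$ measures how far the method can be improved by adapting the inner product to $K$.

Smoothing by a penalty on the dual variable is studied in [1, 5, 11]. Samakhoana and Grimmer describe the optimal smoothings of a sublinear function for a *given* Euclidean norm [14], and show that 'log-sum-exp' is nearly optimal for the supremum norm [15]. In our problem the perturbations are measured by $[\cdot]$, and the inner product is the unknown.

We shall see that $\sqrt{\Theta(K)}$ is a Hilbert space factorisation norm, of the kind used in [10]. The closest earlier work that we know is by Schölpple and Steinwart [16]. They ask when a space of smooth functions lies in a reproducing kernel Hilbert space with bounded kernel, and they find the threshold $d/2$ for the order of smoothness. Our estimate for grids with $d\ge3$ is a quantitative form of their obstruction. Our main results concern general index sets and the critical dimension two.

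Several of our tools come from random matching. Enclosing Lipschitz functions in an ellipsoid is a classical way to bound matching costs from above [18]. The use of a Poisson equation is due to Caracciolo, Lucibello, Parisi and Sicuro [6], and the Lipschitz truncation of its solution to Ambrosio, Stra and Trevisan [4]. We apply these ideas to an optimised network, whose optimality conditions supply the required regularity.

The paper is organised as follows. In Section 2 we compute the error and the curvature of (2). We deduce that for $K\subset\mathbb R$ a suitable upper transform is optimal among all smoothings.

In Section 3 we prove that every finite $K\subset\mathbb R^d$ satisfies
$$M(K)\le\Theta(K)\le\tfrac12R(K)\le C\,(d+\log\log4\Delta)\,M(K).$$
Here $M(K)$ is a matching constant, $R(K)$ is a least resistance diameter, and the aspect ratio $\Delta$ is the diameter of $K$ divided by its smallest nonzero distance. We do not know whether the factor $d+\log\log4\Delta$ can be removed.

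In Section 4 we obtain sharp results for particular sets. These include the constant $1/(4\pi)$ for the square, and examples which show that covering numbers do not determine the order of $\Theta$. Section 5 contains comparisons with other smoothings and the price of tightness on an interval. The constant for the square is computed in the Appendix.

We write $A\asymp B$ if $A/B$ lies between two positive constants, which are absolute unless stated otherwise. The probability measures on $K$ form the simplex $\mathcal P(K)$, with vertices $\delta_t$, and $\langle\nu,h\rangle=\sum_t\nu_th(t)$.

## 2. The upper transform for a general inner product

An *energy* is a nonnegative quadratic form $q$ on $\mathbb R^K$ that vanishes exactly on the constants. Each positive definite $Q$ gives the energy $q(h)=\min_{a\in\mathbb R}Q(h+a)$. Every energy arises in this way: take $Q(h)=q(h)+(\sum_th(t))^2$.

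For $\nu$ of total mass zero and $\mu\in\mathcal P(K)$, put
$$q^*(\nu)=\max_h\{2\langle\nu,h\rangle-q(h)\},\qquad r_q(s,t)=q^*(\delta_s-\delta_t),$$
$$V_q(\mu)=\sum_t\mu_t\,q^*(\delta_t-\mu)=\frac12\sum_{s,t}\mu_s\mu_t\,r_q(s,t),$$
$$V(q)=\max_{\mu\in\mathcal P(K)}V_q(\mu),\qquad \|q\|=\max_{[h]\le1}q(h).$$
Then $\langle\nu,h\rangle^2\le q^*(\nu)q(h)$. Since $V_q(\mu)$ is a variance in a Hilbert space, every $\nu_0$ of total mass one satisfies
$$V_q(\mu)=\sum_t\mu_t\,q^*(\delta_t-\nu_0)-q^*(\mu-\nu_0). \tag{5}$$
In particular $V_q$ is concave. Using also the measures $(\delta_s+\delta_t)/2$, we obtain
$$V(q)\le\max_tq^*(\delta_t-\nu_0),\qquad \tfrac14\max r_q\le V(q)\le\tfrac12\max r_q. \tag{6}$$

**Theorem 2.1.** *Let $q$ be the energy of $Q$. Then*
$$C^Q_\lambda(u)=\max_{\mu\in\mathcal P(K)}\Big\{\langle\mu,u\rangle+\frac{V_q(\mu)}{4\lambda}\Big\}. \tag{7}$$
*Its error is $V(q)/(4\lambda)$ and its curvature is $2\lambda\|q\|$. Consequently*
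$$\Theta(K)=\inf_q\|q\|\,V(q). \tag{8}$$
*Moreover, $C^Q_\lambda(u)=u(s)$ if and only if $u(s)-u(t)\ge r_q(s,t)/(4\lambda)$ for every $t\in K$.*

**Proof.** The function $\lambda Q-f_K$ is the minimum of the convex functions $\lambda Q-\langle\delta_t,\cdot\rangle$. By the formula for the convex envelope of such a minimum [12, Theorem 5.6], its envelope at $u$ is the infimum of
$$\sum_t\mu_t\big(\lambda Q(u+v_t)-\langle\delta_t,u+v_t\rangle\big)$$
over $\mu\in\mathcal P(K)$ and vectors $v_t$ with $\sum_t\mu_tv_t=0$. Under this constraint the sum equals
$$\lambda Q(u)-\langle\mu,u\rangle+\sum_t\mu_t\big(\lambda Q(v_t)-\langle\delta_t-\mu,v_t\rangle\big).$$
The last bracket has minimum $-q^*(\delta_t-\mu)/(4\lambda)$. Its minimiser is linear in $\delta_t-\mu$, so the minimisers satisfy the constraint. This proves (7). The error is therefore at most $V(q)/(4\lambda)$, with equality at $u=0$.

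Let $\mu_0$ attain the maximum in (7). By (5), the objective is an affine function of $\mu$ minus $q^*(\mu-\mu_0)/(4\lambda)$. By first-order optimality, the affine part is maximal at $\mu_0$. Hence
$$C^Q_\lambda(u+h)-C^Q_\lambda(u)-\langle\mu_0,h\rangle\le\max_{\mu\in\mathcal P(K)}\Big\{\langle\mu-\mu_0,h\rangle-\frac{q^*(\mu-\mu_0)}{4\lambda}\Big\}\le\lambda q(h).$$
Now take $\mu_0$ uniform and $u(t)=-q^*(\delta_t-\mu_0)/(4\lambda)$. The affine part then vanishes, and both inequalities are equalities for all small $h$. Thus the curvature is $2\lambda\|q\|$.

Finally, $C^Q_\lambda(u)=u(s)$ means that $\delta_s$ maximises the concave objective in (7). The derivative of this objective at $\delta_s$ towards $\delta_t$ is $u(t)-u(s)+r_q(s,t)/(4\lambda)$, which gives the last assertion. □

For the Euclidean form, $r_q(s,t)=2$ when $s\ne t$, and $V(q)=1-1/m$. We recover Corollaries 2.3 and 2.5 of [19].

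**Remark 2.2.** By (6) and the convexity of $q^*$, the vector $u$ at which the curvature was attained satisfies $-4\varepsilon\le u\le0$, where $\varepsilon$ is the error. So $[u]\le1$ whenever $\varepsilon$ is at most a quarter of the smallest distance in $K$. In that range the worst data are themselves Lipschitz in the index.

**Corollary 2.3.** *Let $K=\{t_1<\dots<t_m\}\subset\mathbb R$ and $\ell=t_m-t_1$. Then $\Theta(K)=\ell^2/4$, and this value is attained by*
$$q(h)=\sum_{i<m}\frac{(h(t_{i+1})-h(t_i))^2}{t_{i+1}-t_i}.$$
*No $\Phi\ge f_K$ with finite error and curvature has smaller cost.*

**Proof.** We have $\|q\|=\ell$ and $r_q(s,t)=|s-t|$. If $F$ is the distribution function of $\mu$, then $V_q(\mu)=\int F(1-F)\le\ell/4$.

For any $\Phi$, take $u=0$ and $h(t)=a(t-(t_1+t_m)/2)$ in (3). This gives $a\ell-2\varepsilon\le\kappa a^2$ for all $a>0$, so $2\varepsilon\kappa\ge\ell^2/4$. □

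The next lemma is a version of the trace norm lower bound for factorisation norms (compare [10]).

**Lemma 2.4.** *Let $\mu\in\mathcal P(K)$, and let $\psi_\alpha$ be nonzero, pairwise orthogonal functions of mean zero in $L^2(\mu)$. Divide the indices into disjoint groups $\Gamma$. Let $\epsilon_\alpha$ be independent uniform random signs, and let $\iota_\alpha\in\{0,1\}$ be functions of these signs. Suppose that*
$$h_\Gamma=\sum_{\alpha\in\Gamma}\epsilon_\alpha\iota_\alpha\psi_\alpha$$
*always satisfies $[h_\Gamma]\le B$, for every $\Gamma$. Then*
$$\Theta(K)\ge B^{-2}\sum_\Gamma\Big(\sum_{\alpha\in\Gamma}\|\psi_\alpha\|_{L^2(\mu)}\,\mathbb E\iota_\alpha\Big)^2.$$

**Proof.** Fix an energy $q$. The measures $\nu_\alpha=\psi_\alpha\mu/\|\psi_\alpha\|_{L^2(\mu)}$ are Fourier coefficients of the vector-valued function $t\mapsto\delta_t-\mu$. Bessel's inequality gives $\sum_\alpha q^*(\nu_\alpha)\le V_q(\mu)$. For each group,
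$$\sum_{\alpha\in\Gamma}\|\psi_\alpha\|_{L^2(\mu)}\mathbb E\iota_\alpha
=\mathbb E\Big\langle\sum_{\alpha\in\Gamma}\epsilon_\alpha\nu_\alpha,h_\Gamma\Big\rangle
\le B\|q\|^{1/2}\Big(\sum_{\alpha\in\Gamma}q^*(\nu_\alpha)\Big)^{1/2}.$$
Square, sum over $\Gamma$, and use (8). □

## 3. Electrical networks and random matchings

A *network* assigns conductances $c_{st}\ge0$ to the unordered pairs of points of $K$, in such a way that the pairs with $c_{st}>0$ connect $K$. Its energy is
$$q_c(h)=\sum_{\{s,t\}}c_{st}(h(s)-h(t))^2,$$
and $r_{q_c}(s,t)$ is the effective resistance between $s$ and $t$. The Euclidean transform corresponds to the complete graph with all conductances equal to $1/m$. Define
$$R(K)=\inf\Big\{\max_{s,t}r_{q_c}(s,t):\ \sum_{\{s,t\}}c_{st}|s-t|^2=1\Big\}. \tag{9}$$
This is a convex programme of the type studied in [8].

For $\nu$ of mass zero, let $\|\nu\|_W=\max_{[h]\le1}\langle\nu,h\rangle$ be its Kantorovich norm. Let $\mu^{(k)}$ be the empirical measure of $k$ independent samples from $\mu$. Define
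$$M(K)=\sup_{\mu\in\mathcal P(K)}\ \sup_{k\ge1}\ k\big(\mathbb E\|\mu^{(k)}-\mu\|_W\big)^2. \tag{10}$$

**Theorem 3.1.** *There is an absolute constant $C$ such that every finite $K\subset\mathbb R^d$ with at least two points and aspect ratio $\Delta$ satisfies*
$$M(K)\le\Theta(K)\le\tfrac12R(K)\le C\,(d+\log\log4\Delta)\,M(K). \tag{11}$$

Thus (9) yields an inner product that is optimal up to the factor in (11).

We use two standard facts about centred Gaussian vectors [2, Chapter 2]. By the Sudakov–Fernique inequality, $\mathbb E\max_t Y_t\le\mathbb E\max_t Y'_t$ whenever $\mathbb E(Y_s-Y_t)^2\le\mathbb E(Y'_s-Y'_t)^2$ for all $s,t$. By the Borell–TIS inequality, $\max_t Y_t$ exceeds its mean by more than $vy$ with probability at most $e^{-y^2/2}$ whenever all the variances are at most $v^2$.

**Lemma 3.2.** *Let $X$ be a centred Gaussian vector in $\mathbb R^K$ with $\mathbb E(X_s-X_t)^2\le\sigma^2|s-t|^2$ for all $s,t$. Put $p=1+\lfloor\log_2\Delta\rfloor$ and $y=8\sqrt{d+\log2p}$. Then, for each $s\in K$,*
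$$\mathbb P\big(|X_t-X_s|>4y\sigma|t-s|\ \text{ for some }t\in K\big)\le e^{-y^2/4}.$$

**Proof.** Compare $X_t-X_s$ with $\sigma\,\gamma\cdot(t-s)$, where $\gamma$ is a standard Gaussian vector in $\mathbb R^d$. This gives
$$\mathbb E\max_{|t-s|\le r}(X_t-X_s)\le\sigma r\sqrt d\le\sigma ry.$$
The same holds for $-X$. Hence $\max_{|t-s|\le r}|X_t-X_s|\le2y\sigma r$ outside an event of probability at most $2e^{-y^2/2}$.

Apply this to $r=2^{-i}\operatorname{diam}K$ for $0\le i<p$. Each $t\ne s$ satisfies $r/2<|t-s|\le r$ for one of these radii. Since $2pe^{-y^2/2}\le e^{-y^2/4}$, the lemma follows. □

**Proof of Theorem 3.1.** For every energy we have $\|\nu\|_W^2\le\|q\|q^*(\nu)$ and $\mathbb Eq^*(\mu^{(k)}-\mu)=V_q(\mu)/k$. This gives the first inequality. A network admissible in (9) has $\|q_c\|\le1$, so the second follows from (6). We prove the third in three steps.

*Step 1: a measure that is hard for every network.* For a pair $e=\{s,t\}$ write $|e|=|s-t|$ and $\pi_e=c_e|e|^2$. The admissible networks with all conductances positive correspond to the positive probability vectors $\pi$.

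The function $V_{q_c}(\mu)$ is continuous, and it is concave in $\mu$. It is convex in $\pi$, because $q_c^*(\nu)$ is a maximum of affine functions of $c$. Since $\mathcal P(K)$ is compact, the minimax theorem [17] allows us to exchange $\inf_\pi$ and $\max_\mu$. By (6), there is a measure $\mu$ such that
$$V_{q_c}(\mu)\ge R(K)/4\quad\text{for every positive probability vector }\pi. \tag{12}$$
Fix this $\mu$. With independent standard Gaussian variables $\gamma_t$, put
$$\zeta=\sum_t\sqrt{\mu_t}\,\gamma_t(\delta_t-\mu).$$
Then $V_q(\mu)=\mathbb Eq^*(\zeta)$ for every energy $q$. By the central limit theorem, $\sqrt k(\mu^{(k)}-\mu)$ converges in law to $\zeta$. Fatou's lemma gives
$$\mathbb E\|\zeta\|_W\le\sqrt{M(K)}. \tag{13}$$

*Step 2: regularity of the potential in an optimised network.* Let $\pi^0$ be the uniform probability vector on the pairs. Minimise $V_{q_c}(\mu)$ over the compact set of vectors $\pi=(\pi^0+\pi')/2$, where $\pi'$ is any probability vector. Fix a minimiser and call the minimum $V$.

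Let $X$ be the maximiser in the definition of $q_c^*(\zeta)$, normalised by $\sum_tX_t=0$. It is linear in $\zeta$, so it is a centred Gaussian vector. Orient the pairs arbitrarily, write $D_eh=(h(s)-h(t))/|e|$, and put $Z_e=D_eX$. The equation for $X$ is
$$\langle\zeta,h\rangle=\sum_e\pi_eZ_e\,D_eh\qquad\text{for all }h\in\mathbb R^K. \tag{14}$$
Since $q_c^*(\zeta)=q_c(X)$, and by differentiating the maximum that defines $q_c^*$, we have
$$V=\sum_e\pi_e\mathbb EZ_e^2,\qquad \frac{\partial}{\partial\pi_e}V_{q_c}(\mu)=-\mathbb EZ_e^2.$$
By optimality, $\pi'$ is supported on the pairs where $\mathbb EZ_e^2$ is largest. Therefore $V\ge\frac12\max_e\mathbb EZ_e^2$. So Lemma 3.2 applies to $X$ with $\sigma^2=2V$.

*Step 3: Lipschitz truncation.* Put $B=4y\sigma$. Let $S$ be the random set of points $s$ such that $|X_t-X_s|\le B|t-s|$ for all $t\in K$. Define
$$h(t)=\min_{s\in S}(X_s+B|t-s|),$$
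with $h=0$ if $S$ is empty. Then $[h]\le B$, and $h=X$ on $S$.

Let $A_e$ be the event that $e\not\subset S$. By Lemma 3.2, $\mathbb P(A_e)\le2e^{-y^2/4}$. From (14),
$$\langle\zeta,h\rangle\ge\sum_e\pi_eZ_e^2-\sum_e\pi_e\big(Z_e^2+B|Z_e|\big)\mathbf 1_{A_e}.$$
The Cauchy–Schwarz inequality and $y\ge8$ give
$$\mathbb E\big(Z_e^2+B|Z_e|\big)\mathbf 1_{A_e}\le\sqrt2\,e^{-y^2/8}(\sqrt3+4y)\sigma^2\le\frac{\sigma^2}4=\frac V2.$$
With (13), it follows that
$$\frac V2\le\mathbb E\langle\zeta,h\rangle\le B\,\mathbb E\|\zeta\|_W\le4y\sqrt{2V M(K)}.$$
Thus $V\le128y^2M(K)$, and (12) gives $R(K)\le512y^2M(K)$. Since $y^2\le C(d+\log\log4\Delta)$, the proof is complete. □

## 4. Sharp results for grids and fractal index sets

Let $I_n=\{0,1/n,\dots,(n-1)/n\}$ with $n\ge2$. Corollary 2.3 gives $\Theta(I_n)<1/4$. In higher dimensions no choice of inner product keeps the cost bounded.

**Theorem 4.1.** *Let $m=n^d$.*

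(i) *For $d=2$,*
$$\lim_{n\to\infty}\frac{\Theta(I_n^2)}{\log m}=\frac1{4\pi}.$$

(ii) *For $d\ge3$, $\Theta(I_n^d)\asymp m^{1-2/d}$, with constants depending on $d$.*

The order $\log m$ in (i) corresponds, through Theorem 3.1, to the matching theorem of Ajtai, Komlós and Tusnády [3]. The constant needs a separate argument, which is given in the Appendix.

We next deform the square while keeping its covering numbers. Let $v_i=(1,0)$ for odd $i$ and $v_i=(0,1)$ for even $i$. For integers $N\ge2$ and $L\ge1$, put
$$U_{N,L}=\Big\{\sum_{i=1}^LN^{-i}y_iv_i:\ y_i\in\{0,\dots,N-1\}\Big\}\subset\mathbb R^2.$$
If the digits of $y$ and $y'$ first differ at position $i$, then
$$\tfrac23N^{-i}|y_i-y_i'|\le|y-y'|\le2N^{-i}|y_i-y_i'|. \tag{15}$$
Indeed, the later digits contribute at most $N^{-i}$ in total, and at most $N^{-i}/(N+1)$ in the direction $v_i$.

So $U_{N,L}$ has $n=N^L$ points. By (15), its covering number at radius $r$ is $\asymp1/r$ for $1/n\le r\le1$, uniformly in $N$ and $L$. The set $U_{n,1}$ is a copy of $I_n$, while $U_{2,L}$ is a discretised Cantor set of dimension one. All the sets in the next theorem therefore have $m=n^2$ points and covering numbers $\asymp r^{-2}$ in this range.

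**Theorem 4.2.**

(i) *For all $N\ge2$ and $L\ge1$, with $m=N^{2L}$,*
$$\Theta(U_{N,L}\times U_{N,L})\asymp L\log m.$$
*In particular, every rate $(\log m)^\theta$ with $1\le\theta\le2$ occurs along a sequence of these sets.*

(ii) *For $L\ge2$, $n=2^L$ and $m=n^2$,*
$$\Theta(I_n\times U_{2,L})\asymp(\log m)^{3/2}.$$

We use the cosine basis
$$\phi_0=1,\qquad \phi_k(j)=\sqrt2\cos\frac{\pi k(j+1/2)}N\quad(1\le k<N),$$
which is orthonormal for the uniform probability on $\{0,\dots,N-1\}$. It diagonalises the form $E_N(f)=N\sum_{j=0}^{N-2}(f(j+1)-f(j))^2$, with eigenvalues $4N^2\sin^2(\pi k/2N)\ge4k^2$. For a multi-index $k$, we write $\phi_k$ for the tensor product.

All the upper bounds of this section come from one lemma.

**Lemma 4.3.** *If $K=\prod_{a=1}^pU_{N_a,L_a}$ and each factor has $n$ points, then*
$$\Theta(K)\le p\,4^p\sum_{l\in\{0,\dots,n-1\}^p\setminus\{0\}}\Big(\sum_{a=1}^p\frac{l_a^2}{L_a}\Big)^{-1}.$$

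**Proof.** Consider one factor $U_{N,L}$ with the uniform probability. Let $P_i$ average over the digits after the $i$-th. Let $q_i(h)$ be the form $E_N$, applied to $P_ih$ in the digit $y_i$ and averaged over the earlier digits.

Increasing $y_i$ by one is a translation of length $N^{-i}$. Hence $N^{2(i-1)}q_i(h)\le[h]^2$, and
$$q=\frac1L\sum_{i=1}^LN^{2(i-1)}q_i$$
satisfies $\|q\|\le1$.

An orthonormal eigenbasis of $q$ consists of $1$ and the functions $\chi(y_1,\dots,y_{i-1})\phi_k(y_i)$. Here $1\le i\le L$, $1\le k<N$, and $\chi$ runs through a cosine basis on $N^{i-1}$ points. These functions are bounded by $2$, and their eigenvalues are at least $4k^2N^{2(i-1)}/L$. Label those with given $(i,k)$ by the integers $l\in[kN^{i-1},(k+1)N^{i-1})$. The eigenvalue with label $l$ is then at least $l^2/L$.

On the product, apply each of these forms in its own variable, average over the other variables, and add. The resulting energy has norm at most $p$. It has an orthonormal eigenbasis $\psi_l$ with $|\psi_l|\le2^p$ and eigenvalues $\omega_l\ge\sum_al_a^2/L_a$. For the uniform probability $\mu$,
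$$q^*(\delta_t-\mu)=\sum_{l\ne0}\psi_l(t)^2/\omega_l.$$
The lemma follows from (6) and (8). □

**Proof of Theorem 4.1(ii).** Lemma 4.3 gives $\Theta(I_n^d)\le C_d\sum_{k\ne0}|k|^{-2}$, where $k$ ranges over $\{0,\dots,n-1\}^d$. This sum has order $n^{d-2}$.

For the lower bound, apply Lemma 2.4 to the functions $\psi_k(t)=\phi_k(nt)/|k|$, each in its own group, with $\iota_k=1$. Since $[\psi_k]\le\pi2^{d/2}$, we obtain the same sum. □

**Proof of Theorem 4.2(i).** Lemma 4.3 gives the upper bound $CL\log m$.

For the lower bound, write $w_i\in\{0,\dots,N-1\}^2$ for the pair of $i$-th digits of a point $w$. A *cell of generation $i$* is obtained by fixing $w_1,\dots,w_i$. For $k\in\{0,\dots,N-1\}^2\setminus\{0\}$, $1\le i\le L$ and a cell $A$ of generation $i-1$, put
$$\psi_{k,A}(w)=N^{1-i}|k|^{-1}\mathbf 1_A(w)\phi_k(w_i).$$
Under the uniform measure these functions are orthogonal and have mean zero. Group them according to $k$, and take all $\iota=1$.

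Let $h$ be a signed sum over one group, and let $w,w'$ first differ at position $i$. The earlier levels contribute nothing to $h(w)-h(w')$. Level $i$ contributes at most $2\pi N^{-i}|w_i-w_i'|$, and the later levels contribute at most $8N^{-i}$. By (15), $[h]\le22$.

At level $i$ the group has $N^{2(i-1)}$ functions, each of norm $N^{2(1-i)}/|k|$. So the norms in the group add up to $L/|k|$. Lemma 2.4 gives
$$\Theta\ge22^{-2}L^2\sum_{k\ne0}|k|^{-2}\asymp L^2\log N\asymp L\log m.$$
For the rate $\theta=1$ take $L=1$. For $1<\theta\le2$ take $\log N\asymp L^{(2-\theta)/(\theta-1)}$ and let $L\to\infty$. □

The last lower bound uses elongated tents with stopped slopes, in the manner of the lower bounds of [3, 9].

**Proof of Theorem 4.2(ii).** The sum in Lemma 4.3 is
$$\sum_{l\ne0}\frac1{l_1^2+l_2^2/L}\le\frac{\pi^2}6L+\sum_{l_1=1}^{n-1}\Big(\frac1{l_1^2}+\frac{\pi\sqrt L}{2l_1}\Big)\le CL^{3/2}.$$

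For the lower bound put $b=\lceil\frac12\log_2L\rceil\ge1$, and let $b\le j\le L$. An index of level $j$ is a pair $\alpha=(P,A)$. Here $P\subset[0,1)$ is a half-open dyadic interval of length $2^{b-j}$, and $A\subset U_{2,L}$ is obtained by fixing the first $j-1$ digits. For $x\in[0,1]$ and $y\in U_{2,L}$, set
$$\psi_\alpha(x,y)=2^{-b}\operatorname{dist}(x,\mathbb R\setminus P)\,(-1)^{y_j}\mathbf 1_A(y).$$
Under the uniform measure on $I_n\times U_{2,L}$ these functions have mean zero. They are orthogonal, because two of them either have orthogonal factors in $y$ or have disjoint supports in $x$.

The tent in $\psi_\alpha$ has height $2^{-j-1}$, and its mean over $P\cap I_n$ is $2^{-j-2}$. The $2^{2j-b-1}$ sets $P\times A$ of level $j$ form a partition into parts of equal measure. Thus
$$\sum_{\alpha\text{ of level }j}\|\psi_\alpha\|_{L^2}\ge2^{-j-2}\,2^{(2j-b-1)/2}=2^{-(b+5)/2}. \tag{16}$$

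We place all indices in one group and define $\iota_\alpha$ level by level. Let $h_j$ be the sum of $\epsilon_\alpha\iota_\alpha\psi_\alpha$ over the levels below $j$. For $\alpha=(P,A)$ of level $j$, the slope $\partial_xh_j$ is constant on $\operatorname{int}P\times A$. Call it $s_\alpha$, and set $\iota_\alpha=1$ exactly when $|s_\alpha|\le2$.

The variable $s_\alpha$ is a sum of at most $L$ martingale differences, each bounded by $2^{-b}$. Hence $\mathbb Es_\alpha^2\le L4^{-b}\le1$, and Chebyshev's inequality gives $\mathbb E\iota_\alpha\ge3/4$.

Let $h$ be the full sum. A slope never changes after its modulus has exceeded $2$, so $|\partial_xh|\le3$ almost everywhere. If $y,y'$ first differ at digit $i$, the levels below $i$ contribute equally to $h(x,y)$ and $h(x,y')$. By (15),
$$|h(x,y)-h(x,y')|\le\sum_{j\ge i}2^{-j}\le3|y-y'|.$$
Therefore $[h]\le3\sqrt2$.

There are at least $L/2$ levels, and $2^b\le2\sqrt L$. Lemma 2.4 and (16) give $\Theta\ge cL^22^{-b}\ge c'L^{3/2}$. □

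## 5. Comparisons with other approximation methods

The Euclidean transform of [19] has energy $q(h)=\sum_t(h(t)-\bar h)^2$, where $\bar h$ is the mean of $h$. On $I_n^d$ a coordinate function has variance at least $1/16$, and every function with $[h]\le1$ has variance at most $d/4$. By Theorem 2.1, the cost lies between $(m-1)/16$ and $d(m-1)/4$.

The approximation $\lambda^{-1}\log\sum_te^{\lambda u(t)}$ has error $(\log m)/\lambda$. Its second derivative along $h$ is $\lambda$ times the variance of $h$ under a positive probability vector, and every such vector occurs. So its curvature is $\lambda(\operatorname{diam}K)^2/4$, and its cost is $\frac12(\operatorname{diam}K)^2\log m$.

As $m\to\infty$, the costs compare as follows.

| Index set | Euclidean transform | 'log-sum-exp' | Best upper transform |
|---|---|---|---|
| $I_n$ | $\asymp m$ | $\sim\frac12\log m$ | $\to\frac14$ |
| $I_n^2$ | $\asymp m$ | $\sim\log m$ | $\sim\frac1{4\pi}\log m$ |
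| $I_n^d$, fixed $d\ge3$ | $\asymp m$ | $\sim\frac d2\log m$ | $\asymp m^{1-2/d}$ |

The best transform improves on 'log-sum-exp' by an unbounded factor on the interval, and asymptotically by the factor $4\pi$ on the square. It is worse by an unbounded factor on cubes with $d\ge3$, and already on the two-dimensional sets of Theorem 4.2(ii).

The other advantage stressed in [19] is tightness. At nondegenerate maxima it is expensive even on the interval.

**Proposition 5.1.** *Among the upper transforms on $I_m$ that agree with the maximum at all the parabolas $u_s(t)=-(t-s)^2$, $s\in I_m$, the least curvature is exactly $(m-1)/2$.*

**Proof.** By Theorem 2.1, the agreement means that $r_q(s,t)\le4\lambda|s-t|^2$ for all $s,t$. For $1\le i<m$, let $h_i=m^{-1}\mathbf 1_{\{t\ge i/m\}}$. Pairing $h_i$ with $\delta_{i/m}-\delta_{(i-1)/m}$ gives $q(h_i)\ge1/(4\lambda)$.

Every signed sum of the $h_i$ has Lipschitz constant one. Averaging over the signs gives $\|q\|\ge(m-1)/(4\lambda)$, so the curvature is at least $(m-1)/2$.

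Equality holds for $\lambda=1/4$ and the path with conductances $m^2$. For this network $\|q\|=m-1$ and $r_q(s,t)=|s-t|/m\le|s-t|^2$. □

**Remark 5.2.** The growth found in Section 4 is a limitation of upper transforms, and other smoothings avoid it. For example, one can nest 'log-sum-exp' along dyadic cubes, as in the chaining algorithms of [7].

Let $K\subset[0,1)^d$. For a dyadic cube $A$ of side $2^{-j}$, put $\Phi_A(u)=u(t)$ if $A\cap K=\{t\}$. If $A$ contains several points of $K$, put
$$\Phi_A=2^{-j}\log\sum_{A'}\exp(2^j\Phi_{A'}),$$
where $A'$ runs through the children of $A$ that meet $K$. This step adds at most $2^{-j}d\log2$ to the error. The derivative of $\Phi_{A'}$ along $h$ is an average of $h$ over $A'\cap K$, so the step adds at most $2^{-j}d/4$ to the curvature. The cost at the unit cube is therefore at most $2d^2\log2$, whatever the value of $m$.

## Appendix

**Proof of Theorem 4.1(i).** Let $K=I_n^2$, and let $\mu$ be uniform. Since $\log m=2\log n$, we must show that $\Theta(K)/\log n\to1/(2\pi)$.

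*Lower bound.* Let $q$ be an energy with $\|q\|=1$. Extend $q$ and $q^*$ to complex vectors as Hermitian forms. For $\xi\in\mathbb R^2\setminus\{0\}$, put
$$e_\xi(t)=e^{2\pi i\xi\cdot t},\qquad a(\xi)=\frac{q(e_\xi)}{4\pi^2|\xi|^2},\qquad \nu_\xi=\frac1m\sum_te_{-\xi}(t)(\delta_t-\mu).$$
For $s,t\in K$, the integral of $e_\xi(s-t)$ over $\xi\in[-n/2,n/2]^2$ is $m$ if $s=t$ and zero otherwise. Hence
$$\int_{[-n/2,n/2]^2}q^*(\nu_\xi)\,d\xi=V_q(\mu).$$

For $|\xi|\le n/2$, summing a geometric series gives $|\langle\mu,e_\xi\rangle|\le1/(2\max_i|\xi_i|)\le1/|\xi|$. Therefore
$$\langle\nu_\xi,e_\xi\rangle=1-|\langle\mu,e_\xi\rangle|^2\ge1-|\xi|^{-2}.$$
Fix an integer $J\ge2$ and let $n>2J$. Put $A_r=\{r\le|\xi|\le n/2\}$ and $d\tau=d\xi/|\xi|^2$. The inequality $|\langle\nu_\xi,e_\xi\rangle|^2\le q^*(\nu_\xi)q(e_\xi)$ now gives
$$V(q)\ge\frac{(1-J^{-2})^2}{4\pi^2}\int_{A_J}\frac{d\tau}{a}. \tag{17}$$

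We bound $a$ by testing $q$ on triangle waves, whose slope has modulus one almost everywhere. Let $T(z)=\operatorname{dist}(z,\mathbb Z)$, and put $p_j=8\pi^2j^2|\widehat T(j)|^2$ for $j\ge1$. Then $\sum_jp_j=\int_0^1(T')^2=1$.

For every phase $\beta$, the function $h_\beta(t)=T(\xi\cdot t+\beta)/|\xi|$ satisfies $[h_\beta]\le1$. Parseval's identity in $\beta$ yields
$$\sum_{j\ge1}p_j\,a(j\xi)=\int_0^1q(h_\beta)\,d\beta\le1.$$
Integrate this over $A_1$. The measure $\tau$ is invariant under dilations, and $A_J\subset jA_1$ for $j\le J$. Thus
$$\Big(\sum_{j\le J}p_j\Big)\int_{A_J}a\,d\tau\le\tau(A_1).$$
By (17) and the Cauchy–Schwarz inequality,
$$V(q)\ge\frac{(1-J^{-2})^2}{4\pi^2}\Big(\sum_{j\le J}p_j\Big)\frac{\tau(A_J)^2}{\tau(A_1)}.$$
The right-hand side does not depend on $q$, and $\tau(A_r)=2\pi\log(n/2r)$. Letting first $n\to\infty$ and then $J\to\infty$ gives $\liminf\Theta(K)/\log n\ge1/(2\pi)$.

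*Upper bound.* Fix $0<\eta<1/4$ and a smooth probability density $\varphi$ supported in the unit disc. Let $n>2/\eta$, and put $\rho=1/(\eta n)$ and $\Omega=[-\eta,1+\eta]^2$.

Extend $h\in\mathbb R^K$ to a function $\tilde h$ on $\mathbb R^2$ by taking the value at a nearest grid point, with a fixed rule for ties. Let $F$ be the convolution of $\tilde h$ with $\rho^{-2}\varphi(\cdot/\rho)$. Write $F_r(t)$ for the mean of $F$ on the circle with centre $t$ and radius $r$. Since $F$ is linear in $h$, the formula
$$q(h)=\int_\Omega|\nabla F|^2+\eta^3\sum_{t\in K}\big(h(t)-F_{1/n}(t)\big)^2$$
defines a quadratic form. It vanishes exactly on the constants, so it is an energy.

Suppose that $[h]\le1$. Extend $h$ to a 1-Lipschitz function on the convex hull of $K$, and compose with the projection onto that hull. The result is a 1-Lipschitz function $G$ on $\mathbb R^2$ with $G=h$ on $K$ and $|\tilde h-G|\le1/n$. Consequently
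$$|\nabla F|\le1+\eta\|\nabla\varphi\|_{L^1},\qquad |h(t)-F_{1/n}(t)|\le\rho+\frac2n\le2\rho.$$
It follows that $\|q\|\le1+C\eta$.

Now let $h$ be arbitrary. For $t\in K$ and $1/n\le r\le\eta$, integration along rays and the Cauchy–Schwarz inequality give
$$|F_r(t)-F_{1/n}(t)|\le\frac1{2\pi}\int_{1/n<|z-t|<r}\frac{|\nabla F(z)|}{|z-t|}\,dz\le\Big(\frac{\log n}{2\pi}\Big)^{1/2}q(h)^{1/2}.$$
By averaging in $r$, the same bound holds when $F_r(t)$ is replaced by the mean of $F$ on the annulus $\eta/2<|z-t|<\eta$. By Poincaré's inequality on $\Omega$, this mean differs from the mean of $F$ on $\Omega$ by at most $C_\eta q(h)^{1/2}$. We also have $|h(t)-F_{1/n}(t)|\le\eta^{-3/2}q(h)^{1/2}$.

The mean of $F$ on $\Omega$ has the form $\langle\nu_0,h\rangle$, where $\nu_0$ has total mass one. Adding the three estimates shows that
$$q^*(\delta_t-\nu_0)^{1/2}\le\Big(\frac{\log n}{2\pi}\Big)^{1/2}+C_\eta+\eta^{-3/2}\qquad\text{for every }t\in K.$$
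By (6) and (8), $\limsup\Theta(K)/\log n\le(1+C\eta)/(2\pi)$. Letting $\eta\to0$ completes the proof. □
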